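\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\DeclareMathOperator*{\osc}{osc}
\begin{document}

\title{\textbf{Mean-Field Jackson Networks with Varying Inflows: a Sharp Threshold for the Loss of Memory}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rybko and Shlosman showed that the mean-field limit of a countable underloaded Jackson network, with regular service laws and constant inflows, forgets its initial state if the column sums $u_n(j)$ of the powers of its routing matrix tend to zero. We show that arbitrarily small variations of the inflows can destroy this property, and we find the decay rate that restores it.

Let the cumulative inflows, divided by their nominal rates, deviate from linear growth by $O(1+\tau^\beta)$ on intervals of length $\tau$, where $0<\beta\le1$. Under uniform bounds on the loads, the hazard rates and the service moments of order $3-\beta$, the flow rates forget the initial state if $u_n(j)=o(n^{-\beta/(2-\beta)})$. Here $o$ cannot be replaced by $O$. We construct a counterexample at every load in $(0,1)$ and for every regular service law with a finite moment of order above $3-\beta$, including the exponential law.

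\textbf{Keywords:} Jackson networks, mean-field, Poisson Hypothesis, time-dependent inflows, double semi-stochastic matrices, shock waves.
\end{abstract}

\section{Introduction}

This paper concerns the memory of open queuing networks. A generalized Jackson network is specified by a routing matrix $P$, service times $\eta_i$ and Poisson inflows. In its mean-field version every node is replaced by a group of $N$ servers, and a customer sent to a group picks one of them uniformly. The limit $N\to\infty$ is a Non-Linear Markov Process, in which every server receives a Poisson flow \cite{RS1,BRS}. We consider only this limit. The Strong Poisson Hypothesis (Strong PH) asserts that its flow rates become independent of the initial state.

Rybko and Shlosman \cite{RS} obtained the Strong PH for countable underloaded networks with regular service times and constant inflows. Their condition on $P$ is
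\begin{equation}\label{RS}
u_n(j):=\sum_i (P^n)_{ij}\longrightarrow 0\quad\text{for every }j.
\end{equation}
For exponential servers and double semi-stochastic $P$ it goes back to Kelbert, Kontsevich and Rybko \cite{KKR}. The explanation given in \cite{RS} is that the memory disappears together with the customers who were present at the start. This explanation does not use the constancy of the inflows, so one may expect \eqref{RS} to suffice for time-dependent inflows too. Such inflows have been studied for single stations and, in the periodic case, for finite acyclic networks \cite{HL,HW,BW}. We know of no corresponding result for countable mean-field networks.

We show that the expectation is wrong, and we determine by how much. Suppose that on intervals of length $\tau$ the cumulative inflows fluctuate by $O(1+\tau^\beta)$, and put
\[
\alpha=\frac{\beta}{2-\beta}.
\]
Under the load and moment assumptions stated below, the condition $u_n(j)=o(n^{-\alpha})$ implies the Strong PH (Theorem \ref{T1}). The condition $u_n(j)=O(n^{-\alpha})$ does not, for any $0<\beta\le 1$ (Theorem \ref{T2}). The counterexample is a tandem of identical servers, whose inflows are all multiplied by one function of time, as close to $1$ as we wish. Thus \eqref{RS} remains sufficient for inflows with a common period ($\beta=0$). The critical decay is $n^{-1/3}$ for square-root fluctuations, and $n^{-1}$ for arbitrary inflows lying below a uniformly underloading level.

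Here is the rough idea, which the proofs do not rely on. The stationary mean queue is a strictly convex function of the flow rate. Different rates therefore travel along a tandem at different speeds, and a drop of the rate steepens into a shock. The shock collects the surplus of customers lying near it and delivers that surplus all at once. Over $n$ nodes a fluctuation of duration $\tau$ and height $\tau^{\beta-1}$ is displaced by about $n\tau^{\beta-1}$. So the shock collects from an interval of length $\tau\approx n^{1/(2-\beta)}$, which can hold a surplus $\tau^\beta\approx n^\alpha$. The fraction $u_n$ of it survives the trip, and the outcome is decided by the product $n^\alpha u_n$.

Several of our tools have known sources. The maximum principle \eqref{max} is an integrated form of the self-averaging property of \cite{RS1,RSV}. The convexity behind Lemma \ref{L1}(b) is a Poisson-averaged form of Hajek's multimodularity of the queue length \cite{H}; we include a proof, but claim no novelty for it. Comparing solutions on the whole time axis along their backward characteristics is an idea from the theory of the forced Burgers equation \cite{EKMS,BCK}.

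\section{Open systems with varying inflows}

\subsection{Markov chain}

Let $P=\{p_{ij}\}$ be a finite or countable matrix with $p_{ij}\ge0$ and $\sum_jp_{ij}\le1$. The missing probability is that of leaving the network. We assume throughout that \emph{all the numbers $u_n(j)$ are finite and \eqref{RS} holds}. Finiteness is automatic if $P$ is double semi-stochastic, that is, if its column sums are also at most $1$. Irreducibility is not assumed.

\subsection{The servers network}

We assume throughout that the service times are \emph{regular}, in the following sense.
\begin{enumerate}
\item Each $\eta_i$ has a positive density $f_i$ on $[0,\infty)$, and $|f_i(t+s)-f_i(t)|\le C_if_i(t)s$ for $t\ge0$, $0<s<1$.
\item The hazard rates $f_i(t)/\PP(\eta_i>t)$ are bounded by a constant $h$, uniformly in $t$ and $i$.
\item $\E\eta_i^2<\infty$ for each $i$.
\end{enumerate}
These properties follow from conditions 1--4 of \cite{RS}. They imply $f_i\le h$ and $\E\eta_i\ge1/h$.

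We also fix a vector $V=\{V_i\ge0\}$ of nominal inflow rates which underloads the network:
\[
\bar V=V+VP+VP^2+\dots,\qquad \rho_i:=\bar V_i\,\E\eta_i<1 .
\]
In particular $\bar V_i<h$. The actual inflow rates $v_i(t)\ge0$ are measurable, and each of them is bounded. We say that they are of \emph{class $\beta$}, $0\le\beta\le1$, if for some $A_0,A_1\ge0$, all $i$ and all $0\le s\le t$,
\begin{equation}\label{class}
\Big|\int_s^t\big(v_i(x)-V_i\big)\,dx\Big|\le V_i\,\omega(t-s),\qquad \omega(\tau)=A_0+A_1\tau^\beta .
\end{equation}
Put $\vartheta=1$ if $\beta<1$, and $\vartheta=1+A_1$ if $\beta=1$. For example, periodic inflows with means $V_i$ and uniformly bounded periods are of class $0$. Arbitrary inflows with $0\le v_i(t)\le v_i^+$ are of class $1$, with $V=v^+/2$ and $\vartheta=2$.

An initial state is a family $\varkappa=\{\varkappa_i\}$, where $\varkappa_i$ is a joint law of a finite queue length and of the elapsed time of the current service. A \emph{solution} with this initial state is a family of rates $\lambda_i(t),b_i(t)$, $t\ge0$, with two properties. First, $b_i$ is the departure rate of a FIFO server with service law $\eta_i$, started from $\varkappa_i$ and fed by an independent Poisson flow of rate $\lambda_i$. Second,
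\begin{equation}\label{bal}
\lambda_i(t)=v_i(t)+\sum_jb_j(t)p_{ji}.
\end{equation}
This is the Non-Linear Markov Process of \cite{RS}, with $v_i(t)$ in place of a constant. Since $b_i(t)$ is the expected hazard rate of the service in progress, $b_i\le h$.

\subsection{Strong PH}

We say that the Strong PH holds if any two solutions with the same inflows, whatever their initial states, satisfy
\[
\tilde\lambda_i(t)-\lambda_i(t)\to0,\qquad \tilde b_i(t)-b_i(t)\to0\qquad(t\to\infty)
\]
for every $i$.

\begin{theorem}\label{T1}
Under the standing assumptions above, let the inflows be of class $\beta\in[0,1]$. If $\beta>0$, assume also that
\begin{equation}\label{unif}
\vartheta\sup_i\rho_i<1,\qquad \sup_i\E\eta_i^{3-\beta}<\infty .
\end{equation}
If $u_n(j)=o(n^{-\alpha})$ for every $j$, where $\alpha=\beta/(2-\beta)$, then the Strong PH holds.
\end{theorem}

For constant inflows one of the two solutions can be taken stationary. So the case $\beta=0$ contains Theorems 2 and 9 of \cite{RS}, for matrices with all $u_n(j)$ finite. Our main result is that for $\beta>0$ the decay condition cannot be relaxed.

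\begin{theorem}\label{T2}
Let $0<\beta\le1$, and let $\eta$ be a regular service time with a finite moment of some order greater than $3-\beta$. Let $\nu>0$ and $0<\varepsilon<1$ satisfy $(1+\varepsilon)\nu\,\E\eta<1$. Then there exist
\begin{enumerate}
\item a tandem network $\dots\to2\to1\to0$ with double semi-stochastic $P$ and all service times distributed as $\eta$, such that $\bar V_j=\nu$ and $u_n(j)\asymp n^{-\alpha}$ for every $j$;
\item inflows $v_i(t)=V_i(1+\phi(t))$, where $|\phi|\le\varepsilon$ and $|\int_s^t\phi|\le\varepsilon(t-s)^\beta$ for $0\le s\le t$;
\item two solutions with these inflows, with uniformly bounded mean queues and with all rates $\lambda_i,b_i$ in $[(1-\varepsilon)\nu,(1+\varepsilon)\nu]$,
\end{enumerate}
such that
\[
\limsup_{t\to\infty}\big(\tilde b_0(t)-b_0(t)\big)>0 .
\]
\end{theorem}

This network meets all the hypotheses of Theorem \ref{T1}, except that $o$ has become $O$. So the threshold is exact among conditions on the decay of $u_n$. We do not claim that it is necessary for each individual network. The function $\phi$ is specially constructed, and the two solutions are shown to differ along a sparse sequence of times.

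\section{One server}

In this section the service time $\eta$ is fixed. A continuous non-decreasing function $\Lambda:\R\to\R$ will be called \emph{light} if
\[
\Lambda(t)-\Lambda(s)\le r(t-s)+c\quad(s\le t)
\]
for some $r,c\ge0$ with $r\E\eta<1$. We think of $\Lambda$ as the cumulative rate of a Poisson input.

Let $S_l$ be the sum of the first $l$ terms of a sequence of independent copies of $\eta$. Let $\Pi$ be an independent Poisson process of rate $1$, with points $\Gamma_1<\Gamma_2<\dots$, and put $S_0=\Gamma_0=0$. For a light $\Lambda$ and a time $t$ define
\[
W_l=\Pi\big(\Lambda(t)-\Lambda(t-S_l)\big)-l+1,\qquad l\ge1 .
\]
Then $W_1\ge0$, and $W_l\to-\infty$ almost surely. Let $\ell$ be the last index at which $W_l$ is maximal, and put
\[
\xi_\Lambda(t)=S_\ell,\qquad Q_\Lambda(t)=\E\max_lW_l,\qquad \D\Lambda=\Lambda-Q_\Lambda .
\]

We first bound the random delay $\xi_\Lambda(t)$. Define $r'$ by $r'\E\eta=(1+r\E\eta)/2$. If $W_l\ge0$, then $\Gamma_{l-1}\le rS_l+c$, and hence
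\begin{equation}\label{Theta}
S_l\le\Theta:=\frac{c+r'(S_1+Z)}{r'-r},\qquad Z=\sup_{k\ge1}\Big(S_k-S_1-\frac{\Gamma_{k-1}}{r'}\Big).
\end{equation}
In particular $S_1\le\xi_\Lambda(t)\le\Theta$.

The variable $Z$ is the stationary waiting time of the $M/G/1$ queue with input rate $r'$. By the Pollaczek--Khinchine formula it is a sum of a geometric number, with ratio $r'\E\eta$, of independent variables with density $\PP(\eta>x)/\E\eta$. Therefore, for $q\ge1$, the moment $\E\Theta^q$ is bounded in terms of $q$, $h$ and upper bounds on $c$, $(1-r\E\eta)^{-1}$ and $\E\eta^{1+q}$. In particular $\E\Theta<\infty$.

\begin{lemma}\label{L1}
Let $\Lambda$ and $\tilde\Lambda$ be light.
\begin{enumerate}
\item[(a)] A server fed since time $-\infty$ by a Poisson flow with cumulative rate $\Lambda$ has mean queue length $Q_\Lambda(t)\le c+r\E\Theta$. Its mean number of departures in $(s,t]$ is $\D\Lambda(t)-\D\Lambda(s)$.
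\item[(b)] For every $t$,
\begin{equation}\label{key}
\D\tilde\Lambda(t)-\D\Lambda(t)\le\E\,(\tilde\Lambda-\Lambda)\big(t-\xi_\Lambda(t)\big).
\end{equation}
\item[(c)] If $\Lambda(t)=rt$, then $\D\Lambda(t)=rt-Q(r)$, where
\[
Q(r)=r\E\eta+\frac{r^2\E\eta^2}{2(1-r\E\eta)},\qquad Q''(r)=\frac{\E\eta^2}{(1-r\E\eta)^3}.
\]
If $r>0$, then also $\E\xi_\Lambda(t)=Q'(r)$.
\item[(d)] If $\Lambda_n\to\Lambda$ pointwise and all $\Lambda_n$ are light with the same $r,c$, then $\D\Lambda_n\to\D\Lambda$ pointwise.
\end{enumerate}
\end{lemma}

\begin{proof}
We start with (b). For $z\in\mathbb Z_+^n$ put $w_l=z_1+\dots+z_l-l+1$ and $g(z)=\max_{l\le n}w_l$. Let $\ell_n$ be the last $l\le n$ with $w_l=g(z)$, and let $\ell_n'$ be the last $l\le n$ with $w_l\ge g(z)-1$. Write $\nabla_i$ for the increment caused by raising $z_i$ by one. This raises by one exactly the $w_l$ with $l\ge i$. Hence
\[
\nabla_ig=\mathbf 1\{i\le\ell_n\},\qquad
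\nabla_i\nabla_jg=\mathbf 1\{\ell_n<i\le\ell_n'\}\,\mathbf 1\{\ell_n<j\le\ell_n'\}.
\]
Let the $z_i$ be independent Poisson variables with means $\mu_i$. As a function of $\mu$, the mean $\E g$ has gradient $\{\E\nabla_ig\}$ and Hessian $\{\E\nabla_i\nabla_jg\}$. The Hessian is non-negative definite, so $\E g$ lies above its tangent planes.

Condition on $\{S_l\}$ and apply this at the point $\mu_i=\Lambda(t-S_{i-1})-\Lambda(t-S_i)$. With $\Delta=\tilde\Lambda-\Lambda$ we obtain
\[
\E\max_{l\le n}\tilde W_l\ge\E\max_{l\le n}W_l+\Delta(t)-\E\Delta(t-S_{\ell_n}).
\]
Here $S_{\ell_n}\le\Theta$ by \eqref{Theta}, and $\ell_n=\ell$ for large $n$. Taking $\tilde\Lambda$ constant shows that $Q_\Lambda\le c+r\E\Theta$. For general $\tilde\Lambda$, let $n\to\infty$. Monotone and dominated convergence give \eqref{key}.

(a) Suppose first that $\Lambda$ is constant on a left half-line. Let $A(t)$ and $D(t)$ count the arrivals and the departures up to time $t$, and let $\eta^{(1)},\eta^{(2)},\dots$ be the successive service times. Then $D(t)\ge k$ if and only if
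\[
A\big(t-\eta^{(j)}-\dots-\eta^{(k)}\big)\ge j\quad\text{for all }j\le k .
\]
Reversing the order of the first $k$ service times, we get
\[
\PP\big(D(t)\ge k\big)=\PP\Big(\min_{l\ge1}\big[A(t-S_l)+l-1\big]\ge k\Big).
\]
Summing over $k$ gives $\E(A(t)-D(t))=Q_\Lambda(t)$.

In general, attach the service times to the customers, admit only those arriving after time $-T$, and let $T\to\infty$, as in Loynes's construction. By the law of large numbers the state at time $t$ stabilizes. Both the queue length and the expression for its mean increase to their limits. The formula for departures follows by counting customers.

(c) The first assertion follows from (a) and the Pollaczek--Khinchine formula. By \eqref{key}, $Q(\tilde r)\ge Q(r)+(\tilde r-r)\E\xi_\Lambda(t)$ for $\tilde r$ near $r$, which gives the second.

(d) Each $W_l$ converges almost surely, and only the finitely many $l$ with $S_l\le\Theta$ matter. The maxima are dominated by $\max_l(\Pi(rS_l+c)-l+1)$, whose mean is $c+Q(r)$.
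\end{proof}

The operator $\D$ commutes with time shifts and with the addition of constants. By \eqref{key} it preserves order, and
\begin{equation}\label{nonexp}
|\D\tilde\Lambda(t)-\D\Lambda(t)|\le\sup_{s\le t}|\tilde\Lambda(s)-\Lambda(s)| .
\end{equation}
Comparing $\Lambda(\cdot+\tau)$ with $\Lambda+c_1$ and $\Lambda+c_2$, we get the maximum principle
\begin{equation}\label{max}
c_1\le\Lambda(\cdot+\tau)-\Lambda\le c_2\quad\Longrightarrow\quad c_1\le\D\Lambda(\cdot+\tau)-\D\Lambda\le c_2 .
\end{equation}
We will also use the inequality of von Bahr and Esseen \cite{BE}: for $1\le q\le2$, a martingale with $M_0=0$ satisfies
\begin{equation}\label{BE}
\E|M_n|^q\le2\sum_{k<n}\E|M_{k+1}-M_k|^q .
\end{equation}

\section{Networks which forget}

Here we prove Theorem \ref{T1}. We write $\D_i$ and $Q_i$ for the objects associated with $\eta_i$.

\subsection{Solutions on the whole time axis}

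Let $U_i:\R\to\R$ satisfy $U_i(0)=0$ and $|U_i(t)-U_i(s)|\le V_i\,\omega(|t-s|)$. An \emph{entire solution} for $U=\{U_i\}$ consists of light functions $\Lambda_i$ and non-decreasing $h$-Lipschitz functions $B_i$ on $\R$, such that
\[
\Lambda_i(t)=V_it+U_i(t)+\sum_jB_j(t)p_{ji},\qquad B_i=\D_i\Lambda_i-\D_i\Lambda_i(0).
\]

\begin{lemma}\label{L2}
Under the hypotheses of Theorem \ref{T1}, suppose that every such $U$ has at most one entire solution. Then the Strong PH holds.
\end{lemma}

\begin{proof}
Take a solution $\lambda_i,b_i$. We first show that its inputs are light. For a bounded function $g\ge0$ on $[0,\infty)$ put
\[
m(g)=\lim_{\tau\to\infty}\frac1\tau\sup_{t\ge0}\int_t^{t+\tau}g .
\]
The limit exists by subadditivity. The elementary renewal theorem gives $m(b_i)\le1/\E\eta_i$.

Suppose $m(\lambda_i)<1/\E\eta_i$. Then $\Lambda_i^0(t)=\int_0^{\max(t,0)}\lambda_i$ is light, and by the law of large numbers the server empties at a finite time. From then on it coincides with the server that starts empty and receives the same customers. If $b_i^0$ is the departure rate of the latter, the bound on the hazard rate and Lemma \ref{L1}(a) give
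\begin{equation}\label{empty}
b_i(t)-b_i^0(t)\to0,\qquad\int_0^tb_i^0=\D_i\Lambda_i^0(t)=\Lambda_i^0(t)+O(1).
\end{equation}
So $m(b_i)=m(\lambda_i)$ in this case. In all cases, therefore,
\[
m(b_i)\le m(\lambda_i)\le\vartheta V_i+\sum_jm(b_j)p_{ji}.
\]
Iteration yields $m(\lambda_i)\le\vartheta\bar V_i+hu_n(i)$ for every $n$. Hence $m(\lambda_i)\le\vartheta\bar V_i<1/\E\eta_i$, and \eqref{empty} holds for all $i$.

Next, each $b_i$ is Lipschitz. Indeed, $b_i(t)$ is the expected sum of $f_i(t-s)$ over the starting times $s\le t$ of services. A service of age $x$ in progress at time $0$ contributes $f_i(t+x)/\PP(\eta_i>x)$ instead. Services start only at arrivals or departures, so for $0<s<1$
\[
|b_i(t+s)-b_i(t)|\le C_ihs+h(h+\sup\lambda_i)s .
\]

Now suppose that for two solutions $|\tilde b_j(t_n)-b_j(t_n)|$ stays away from zero along a sequence $t_n\to\infty$. Pass to a subsequence along which $b_i(t_n+\cdot)$, $\tilde b_i(t_n+\cdot)$ and $\int_{t_n}^{t_n+\cdot}(v_i-V_i)$ converge locally uniformly for all $i$. By \eqref{bal}, \eqref{empty} and Lemma \ref{L1}(d), the limiting cumulative flows form two entire solutions for the same $U$. The derivatives of $B_j$ and $\tilde B_j$ at $0$ differ, which is a contradiction.

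Thus $\tilde b_j-b_j\to0$ for all $j$. The same holds for $\tilde\lambda_i-\lambda_i$ by \eqref{bal}, since $u_1(i)<\infty$.
\end{proof}

\subsection{The backward chain}

Take an entire solution and put
\[
H_i(t)=B_i(t)-\bar V_it,\qquad G_i(t)=\Lambda_i(t)-\bar V_it=U_i(t)+\sum_jH_j(t)p_{ji}.
\]
For fixed $\tau>0$ let $o_i=\sup_t|H_i(t+\tau)-H_i(t)|$, so that $o_i\le h\tau$. By \eqref{max}, $o_i\le V_i\omega(\tau)+\sum_jo_jp_{ji}$. Iterating and using \eqref{RS}, we find
\begin{equation}\label{mod}
|H_i(t)-H_i(s)|,\ |G_i(t)-G_i(s)|\le\bar V_i\,\omega(|t-s|).
\end{equation}
In particular $B_i\equiv0$ if $\bar V_i=0$, and we discard such nodes.

Consider the chain which moves from $i$ to $i'$ with probability $\bar V_{i'}p_{i'i}/\bar V_i$ and dies with the remaining probability $V_i/\bar V_i$. Start it at $j$. Let $i_0=j,i_1,\dots,i_{\zeta-1}$ be its route, so that $\zeta\ge1$ is its lifetime. Then
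\begin{equation}\label{pi}
\pi_n:=\PP(\zeta>n)=\frac{(\bar VP^n)(j)}{\bar V_j}\le\frac{h\,u_n(j)}{\bar V_j}=o(n^{-\alpha}).
\end{equation}
Along the route we run a walk backwards in time:
\[
X_0=t,\qquad X_{k+1}=X_k-\xi_k\quad(k<\zeta).
\]
Given the route and $X_0,\dots,X_k$, the step $\xi_k$ has the law of $\xi_{\Lambda_{i_k}}(X_k)$.

Let $\tilde\Lambda,\tilde B$ be a second entire solution for the same $U$. Let $\tilde X$ be its walk along the same route, started at $\tilde t$ and conditionally independent of $X$. Put $\Delta_i=(\tilde B_i-B_i)/\bar V_i$. Apply \eqref{key} at time $t$, and again at time $\tilde t$ with the two solutions interchanged. Since $U$ cancels,
\[
\Delta_j(t)-\Delta_j(\tilde t)\le\E\big[\Delta_{i_1}(X_1)-\Delta_{i_1}(\tilde X_1);\ \zeta>1\big].
\]
Iterating and using \eqref{mod}, we obtain
\begin{equation}\label{comp}
\Delta_j(t)-\Delta_j(\tilde t)\le2\,\E\big[\omega(|X_n-\tilde X_n|);\ \zeta>n\big].
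\end{equation}
It suffices to show that the right side tends to zero along a subsequence, for all $j,t,\tilde t$. Then each $\Delta_j$ is constant, hence zero, and Lemma \ref{L2} applies. If $\beta=0$, then $\omega$ is bounded, and Theorem \ref{T1} follows from \eqref{pi}.

\subsection{The spread of the backward walk}

Let now $\beta>0$ and $q=2-\beta$. By \eqref{unif} and \eqref{mod}, the $\Lambda_i$ are light with constants $r_i,c$ such that $\sup_ir_i\E\eta_i<1$. Hence all the delays below have uniformly bounded $q$-th moments. Constants $C$ do not depend on nodes or times.

Let $\xi_i^*$ be the delay for the linear input $\bar V_it$, and put
\[
d_i=\E\xi_i^*=Q_i'(\bar V_i),\qquad\delta_i(x)=\E\xi_{\Lambda_i}(x)-d_i .
\]
We claim that there is $\kappa<\infty$ such that, for all $i,x,y$,
\begin{equation}\label{cost}
H_i(x)-H_i(y)\ge\frac{\delta_i(x)^2}{2\kappa}+\E G_i\big(x-\xi_{\Lambda_i}(x)\big)-\E G_i(y-\xi_i^*).
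\end{equation}
To see this, write $\D_i\Lambda_i(t)=\bar V_it-Q_i(\bar V_i)+H_i(t)+\gamma_i$, with $\gamma_i$ constant. Apply \eqref{key} with the pair $(\Lambda,\tilde\Lambda)$ equal first to $(\bar V_it,\Lambda_i)$ and then to $(\Lambda_i,(\bar V_i+\theta)t)$. This gives
\begin{align*}
H_i(y)+\gamma_i&\le\E G_i(y-\xi_i^*),\\
H_i(x)+\gamma_i&\ge\E G_i\big(x-\xi_{\Lambda_i}(x)\big)+\theta\big(d_i+\delta_i(x)\big)-Q_i(\bar V_i+\theta)+Q_i(\bar V_i),
\end{align*}
whenever $0\le\bar V_i+\theta<1/\E\eta_i$.

By \eqref{unif} there is $\theta_0>0$ with $\sup_i(\bar V_i+\theta_0)\E\eta_i<1$. Choose $\kappa$ so that, for all $i$, we have $Q_i''\le\kappa$ on $[0,\bar V_i+\theta_0]$ and $|\delta_i|\le\kappa\theta_0$. Since $\E\xi_{\Lambda_i}(x)\ge\E\eta_i=Q_i'(0)$, we also have $\delta_i(x)\ge-\kappa\bar V_i$. So the value $\theta=\delta_i(x)/\kappa$ is admissible, and Taylor's formula gives \eqref{cost}.

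Let $Y$ be the walk along the same route with $Y_0=t$ and with independent steps distributed as $\xi^*_{i_k}$. Write
\[
\delta_k=\delta_{i_k}(X_k),\qquad\sigma=\min(\zeta,n),\qquad\mathcal E_n=\E\sum_{k<\sigma}\delta_k^2 .
\]
Divide \eqref{cost} by $\bar V_i<h$ and iterate it from $x=y=t$ up to step $\sigma$. The remaining term is the increment between $Y_\sigma$ and $X_\sigma$ of one of the functions $U_i/V_i$ (if the chain has died) or $H_i/\bar V_i$ (if it has not). All these functions have modulus $\omega$. Hence
\[
\mathcal E_n\le2\kappa h\,\E\,\omega(|X_\sigma-Y_\sigma|).
\]
Now $Y_\sigma-X_\sigma=\sum_{k<\sigma}\delta_k+M_n-M_n^*$, where $M_n$ and $M_n^*$ are the sums of the centered steps of the two walks. Given the route, both are martingales. By \eqref{BE} and Jensen's inequality,
\begin{equation}\label{mart}
\E\big[\,|M_n|^\beta+|M_n^*|^\beta\ \big|\ \text{route}\big]\le Cn^{\beta/q}=Cn^\alpha .
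\end{equation}
The Cauchy--Schwarz and Jensen inequalities now give $\mathcal E_n\le Cn^\alpha+C(n\mathcal E_n)^{\beta/2}$. As $\mathcal E_n$ is finite, it follows that
\begin{equation}\label{energy}
\mathcal E_n\le Cn^\alpha ,
\end{equation}
uniformly in the starting node and the starting time.

Let $n$ be a power of $2$. On the event $\{\zeta>n\}$ put $Z_m=\sum_{m\le k<2m}\delta_k$ for $m=1,2,4,\dots,n/2$. The Markov property at step $m$, together with \eqref{energy} and \eqref{pi}, gives
\[
\E[Z_m^2;\ \zeta>n]\le m\cdot Cm^\alpha\pi_m\le C'm ,
\]
where $C'$ depends on $j$. By H\"older's inequality,
\begin{equation}\label{blocks}
\sum_m\E\big[|Z_m|^\beta;\ \zeta>n\big]\le\sum_m(C'm)^{\beta/2}\pi_n^{1-\beta/2}\le C''(n^\alpha\pi_n)^{1-\beta/2}.
\end{equation}
Here we summed a geometric series and used $\alpha(1-\beta/2)=\beta/2$.

On $\{\zeta>n\}$ we have
\[
X_n=t-\sum_{k<n}d_{i_k}-\delta_0-\sum_mZ_m-M_n ,
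\]
and the same decomposition holds for $\tilde X_n$. The sum of the $d_{i_k}$ cancels in $X_n-\tilde X_n$, and $\delta_0$ is bounded. So by \eqref{mart} and \eqref{blocks} the right side of \eqref{comp} is
\[
O\big(n^\alpha\pi_n+(n^\alpha\pi_n)^{1-\beta/2}\big),
\]
which tends to zero by \eqref{pi}. Theorem \ref{T1} is proved.\qed

\section{Networks which remember}

Here we prove Theorem \ref{T2}. Choose $q\in(2-\beta,2]$ with $\E\eta^{1+q}<\infty$. Put $r_+=(1+\varepsilon)\nu$, and let $0<m_1\le Q''\le m_2$ on $[0,r_+]$. Fix $a>0$ with
\begin{equation}\label{a}
2a\le\varepsilon\nu,\qquad 8m_2a<\min(1,\E\eta).
\end{equation}
In this section constants $C$ depend only on these data. All inputs below have slopes in $[\nu-2a,\nu+2a]$, and by \eqref{max} so do their images under $\D$. They are light with $r=r_+$ and $c=0$. So all their delays are dominated by one variable $\Theta$ with $\E\Theta^q<\infty$.

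Call $\Lambda$ \emph{tame} if for all $s,t$
\[
|\Lambda(t)-\Lambda(s)-\nu(t-s)|\le2a\min\big(|t-s|,|t-s|^\beta\big).
\]
Averages of tame functions are tame, and by \eqref{max} the operator $\D$ preserves tameness.

\subsection{Long tandems}

A tandem of $L$ nodes acts on cumulative rates by $\D^L$. It maps the line $rt+c$ to $rt+c-LQ(r)$. The next lemma is an approximate Hopf--Lax formula for this operator.

\begin{lemma}\label{L3}
Let $L\ge1$ and $0\le\theta\le a$.
\begin{enumerate}
\item[(a)] If $\Lambda$ is tame, $|r-\nu|\le\theta$ and $z=t-LQ'(r)$, then
\[
\D^L\Lambda(t)\le rt-LQ(r)+\Lambda(z)-rz+C\big(L^{\beta/q}+\theta L^{1/q}\big).
\]
\item[(b)] If $\Lambda(t)=\min_r(rt+c_r)$, where $r$ runs over a finite subset of $[\nu-\theta,\nu+\theta]$, then
\[
\D^L\Lambda(t)\ge\min_r\big(rt+c_r-LQ(r)\big)-C\theta L^{1/q}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Apply \eqref{key} $L$ times, each time with the delay of the linear input of slope $r$. The sum of $L$ independent such delays is $LQ'(r)+M$, where $\E|M|^q\le CL$ by \eqref{BE}. We get
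\[
\D^L\Lambda(t)\le rt-LQ(r)+\E\big[\Lambda(z-M)-r(z-M)\big].
\]
By tameness, the expression in brackets is at most $\Lambda(z)-rz+2a|M|^\beta+\theta|M|$.

(b) Put $\Lambda^{k}=\D^{L-k}\Lambda$. For $k<L$ let $\xi_k(x)$ be the delay of $\Lambda^{k+1}$ at time $x$, and set
\[
g_k(x)=\Lambda^k(x)-\E\Lambda^{k+1}\big(x-\xi_k(x)\big).
\]
Inequality \eqref{key} with $\tilde\Lambda(t)=rt$ gives $g_k(x)\ge r\E\xi_k(x)-Q(r)$, simultaneously for all $r\in[0,r_+]$.

Run the walk $X_0=t$, $X_{k+1}=X_k-\xi_k(X_k)$, with fresh randomness at each step. Let $M$ be the sum of its $L$ centered steps, so that $\E M=0$ and $\E|M|\le CL^{1/q}$. Telescoping gives
\[
\D^L\Lambda(t)=\E\Big[\Lambda(X_L)+\sum_{k<L}g_k(X_k)\Big].
\]
Let $\hat r$ be a (random) slope at which the minimum defining $\Lambda(X_L)$ is attained. Then the expression in brackets is at least $\hat r(t-M)+c_{\hat r}-LQ(\hat r)$. Finally, $\E[\hat rM]=\E[(\hat r-\nu)M]\le\theta\,\E|M|$.
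\end{proof}

\subsection{The servers network}

Let $R=2^{1/\beta}\ge2$, and let $\tau_0\ge1$ be a large number, to be fixed in Lemma \ref{L4}. Put $\tau_k=\tau_0R^k$ for $k\ge-1$. For $k\ge0$ put
\[
a_k=a\tau_k^{\beta-1},\qquad L_k=\Big\lfloor\frac{\tau_k}{2m_2a_k}\Big\rfloor .
\]
By \eqref{a},
\begin{equation}\label{scales}
a_k\le a,\qquad\frac{a_{k+1}}2=\frac{a_k}R,\qquad\frac{\tau_k}{4m_2}\le a_kL_k\le\frac{\tau_k}{2m_2}.
\end{equation}

Cut the nodes $0,1,2,\dots$ into consecutive \emph{stages} of lengths $L_0,L_1,\dots$. A customer served at node $n\geq1$ goes to node $n-1$ with probability $1$ if the two nodes lie in the same stage, and with probability $1/2$ otherwise. In all other cases the customer leaves. Put $V_n=\nu/2$ at the entrance node of each stage, and $V_n=0$ elsewhere.

The matrix $P$ is double semi-stochastic, and $\bar V_n=\frac\nu2(1+\frac12+\dots)=\nu$. Further, $u_n(j)=2^{-k}$, where $k$ is the number of stage boundaries between $j$ and $j+n$. Since $L_k\asymp R^{(2-\beta)k}=2^{k/\alpha}$, we have $u_n(j)\asymp n^{-\alpha}$.

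Define $\bar Q_k$, $\sigma_k$ and the times $T_k$ by
\[
Q(\nu\pm a_k)=\bar Q_k\pm a_k\sigma_k,\qquad T_{-1}=0,\qquad T_k=T_{k-1}-L_k\sigma_k .
\]
The shock constructed below enters stage $k$ near time $T_k$ and leaves it near time $T_{k-1}$. Since $\sigma_k$ is the average of $Q'$ over $[\nu-a_k,\nu+a_k]$, the bounds on $Q''$ give
\begin{equation}\label{Q}
\sigma_k\ge\E\eta,\qquad|Q'(\nu\pm a_k)-\sigma_k|\le m_2a_k,\qquad\bar Q_k-Q(\nu)\ge\tfrac12m_1a_k^2 .
\end{equation}
By \eqref{a}, \eqref{scales} and \eqref{Q} we have $L_k\sigma_k>2\tau_k$. So the intervals $I_k=[T_k-\tau_k,T_k+\tau_k]$, $k\ge-1$, are disjoint. Put
\[
U(t)=\sum_{k\ge0}2a_k\Big(1-\frac1R\Big)\big(\tau_k-|t-T_k|\big)^+ .
\]
Over a time $s$ the $k$-th tent changes by at most $2a_k\min(s,\tau_k)\le2a\min(s,s^\beta)$. The tents are non-negative and have disjoint supports, so their sum obeys the same bound. Thus $\nu t+U(t)$ is tame.

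\subsection{One shock}

Let $x$ be either $0$ or $x^*=m_1/(8m_2R)$. This parameter is what the network will remember. Put $x_k=xa_k\tau_k$, so that $x_{k+1}=2x_k$, and
\[
\Phi_k(t)=\nu t+\min\big\{a_k(t-T_{k-1}),\ x_k-a_k(t-T_{k-1})\big\}.
\]
The corner of $\Phi_k$ is at $T_{k-1}+x\tau_k/2$, which lies in $I_{k-1}$.

For $K\ge1$ let $F_K$ coincide with $\Phi_K$ on $I_{K-1}$ and continue with slope $\nu$ outside this interval. Then $F_K$ is tame and $F_K\ge\Phi_K$. For $k=K-1,\dots,0$ define the tame functions
\[
\Lambda_k(t)=\tfrac12\big(F_{k+1}(t)+\nu t+U(t)\big),\qquad F_k=\D^{L_k}\Lambda_k .
\]
They are the cumulative input and output of stage $k$. We call this evolution of the first $K$ stages, on the whole time axis, the \emph{model regime} of depth $K$ with parameter $x$. Put $w=\tau_{-1}$.

\begin{lemma}\label{L4}
If $\tau_0$ is large enough, then there is $\delta>0$ with the following property. For every depth $K$, the value of $F_0(w)-F_0(-w)$ for $x=x^*$ exceeds its value for $x=0$ by at least $\delta$.
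\end{lemma}

\begin{proof}
Let $\gamma=1-(2-\beta)/q>0$. Since $L_k\le C\tau_k^{2-\beta}$, the error terms of Lemma \ref{L3} with $L=L_k$ and $\theta=a_k$ are at most $C\tau_k^{\beta(1-\gamma)}$. Here $C$ does not depend on $\tau_0$. Define
\[
e_K=0,\qquad e_k=\tfrac12e_{k+1}+C\tau_k^{\beta(1-\gamma)} .
\]
We prove by downward induction that, for some constants $c_k$,
\begin{equation}\label{ind}
F_k\ge\Phi_k+c_k-e_k\ \text{ on }\R,\qquad F_k\le\Phi_k+c_k+e_k\ \text{ on }I_{k-1}.
\end{equation}
For $k=K$ this holds with $c_K=0$.

Assume \eqref{ind} for $k+1$. Put $c=\frac12c_{k+1}+a_k(1-1/R)\tau_k$ and
\[
\psi(y)=\min\Big\{\frac{a_ky}R,\ x_k-\frac{a_ky}R\Big\}-a_k\Big(1-\frac1R\Big)|y| .
\]
We have $U(t)\ge2a_k(1-1/R)(\tau_k-|t-T_k|)$ everywhere, with equality on $I_k$. Together with \eqref{scales}, this shows that the difference
\begin{equation}\label{input}
\Lambda_k(t)-\nu t-c-\psi(t-T_k)
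\end{equation}
is at least $-e_{k+1}/2$ on $\R$ and at most $e_{k+1}/2$ on $I_k$.

Let $y_*=Rx_k/(2a_k)$. Then $\psi(y)=a_ky$ for $y\le0$, and $\psi(y)=x_k-a_ky$ for $y\ge y_*$. For all $y$,
\begin{equation}\label{psi}
\min\{a_ky,\ x_k-a_ky,\ -a_ky_*\}\le\psi(y)\le\min\{a_ky,\ x_k-a_ky\}.
\end{equation}
By the choice of $x^*$ and by \eqref{scales},
\begin{equation}\label{ystar}
y_*\le\frac{m_1\tau_k}{16m_2}\le\frac{m_1a_kL_k}4 .
\end{equation}
Put $c_k=c-L_k\bar Q_k$.

\emph{Lower bound.} By \eqref{input} and \eqref{psi}, the function $\Lambda_k+e_{k+1}/2$ lies above the minimum of three lines, with slopes $\nu+a_k$, $\nu-a_k$ and $\nu$. Since $\D$ preserves order, we may apply Lemma \ref{L3}(b) to this minimum.

After subtraction of $L_kQ(\nu\pm a_k)$, the first two lines become exactly the two lines of $\Phi_k+c_k$. The third becomes
\[
\nu t+c_k+L_k\big(\bar Q_k-Q(\nu)\big)-a_ky_* .
\]
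By \eqref{Q} and \eqref{ystar} this is at least $\nu t+c_k+a_ky_*$. As $a_ky_*\ge x_k/2\ge\Phi_k(t)-\nu t$, the third line does not contribute to the minimum. This gives the first half of \eqref{ind}.

\emph{Upper bound.} Let $t\in I_{k-1}$, $r=\nu\pm a_k$ and $z=t-L_kQ'(r)$. By \eqref{Q} and \eqref{scales},
\[
|z-T_k|\le\tau_{k-1}+m_2a_kL_k\le\tau_k ,
\]
so $z\in I_k$. By \eqref{input} and \eqref{psi}, $\Lambda_k(z)$ exceeds the value at $z$ of the line of slope $r$ by at most $e_{k+1}/2$. Lemma \ref{L3}(a), used for both signs, gives the second half of \eqref{ind}. The induction is complete.

Since $R^\beta=2$, we have, uniformly in $K$,
\[
e_0\le C\tau_0^{\beta(1-\gamma)}\sum_{k\ge0}2^{-\gamma k}.
\]
On the other hand, $\Phi_0(w)-\Phi_0(-w)=2\nu w+xa\tau_0^\beta$. Put $\delta=x^*a\tau_0^\beta/2$ and take $\tau_0$ so large that $e_0\le\delta/4$. By \eqref{ind}, the difference in question is at least $2\delta-4e_0\ge\delta$.
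\end{proof}

\subsection{Violation of the Strong PH}

Fix $\tau_0$ as in Lemma \ref{L4}. We now store infinitely many shocks in the initial state, each in its own block of stages, so that they reach node $0$ one after another.

\emph{The inflows.} Start with $s_1=0$ and $K_1=0$. Given $s_m$ and $K_m$, let $n_m$ be the number of nodes in the stages $k<K_m$. Make the following choices in turn.
\begin{enumerate}
\item Choose $g_m\ge0$ with $n_m\E(\Theta-g_m)^+\le1/m$.
\item Choose $t_m\ge s_m+n_mg_m+w$ with $U(s_m-t_m)=0$, and put $s_{m+1}=t_m+w$.
\item Choose $K_{m+1}>K_m$ with $2^{-K_{m+1}}s_{m+1}\le1/(m+1)$.
\end{enumerate}
Then $t_m\to\infty$. Put $\hat U(t)=U(t-t_m)$ for $t\in[s_m,s_{m+1}]$. This function vanishes at every $s_m$, so it is again a sum of tents with disjoint interiors. By \eqref{a}, the function $\phi=\hat U'/\nu$ has the properties required in Theorem \ref{T2}. It does not depend on $x$.

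\emph{The two solutions.} Fix $x\in\{0,x^*\}$. By the \emph{$m$-th regime} we mean the model regime of depth $K_{m+1}$ with parameter $x$, delayed by $t_m$. To each node in the stages $K_m\le k<K_{m+1}$ we prescribe, on $(-\infty,0]$, the input which it has in the $m$-th regime. Its initial state is the state produced by this past, as in Lemma \ref{L1}(a).

For $t\ge0$ the inputs must obey \eqref{bal}. To solve these equations, replace the output of stage $K$ by a flow of constant rate $\nu$ and compute the nodes downstream one by one. By \eqref{max}, all slopes stay in $[\nu-2a,\nu+2a]$. By \eqref{nonexp}, moving the cut further upstream changes the cumulative flows in stage $k<K$ by at most $2^{k-K}\cdot4at$ on $[0,t]$. So these flows converge as $K\to\infty$, and the limit is a solution. Its rates lie in $[(1-\varepsilon)\nu,(1+\varepsilon)\nu]$, and its mean queues are at most $r_+\E\Theta$.

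\emph{Comparison with the $m$-th regime.} Let $E_k$ be the largest absolute difference, on $[0,s_{m+1}]$, between the cumulative outputs of stage $k$ in the solution and in the $m$-th regime, both counted from time $0$. Clearly $E_{K_{m+1}}\le4as_{m+1}$.

The external inflow rates of the two systems agree on $[s_m,s_{m+1}]$. So the cumulative external inflows to a stage differ by at most $2as_m$. For $K_m\le k<K_{m+1}$ the pasts agree as well, and \eqref{nonexp} gives $E_k\le\frac12E_{k+1}+2as_m$. Therefore
\begin{equation}\label{far}
2^{-K_m}E_{K_m}\le4a\big(2^{-K_{m+1}}s_{m+1}+2^{-K_m}s_m\big)\le\frac{8a}m .
\end{equation}

The remaining $n_m$ nodes have different pasts in the two systems. For two inputs with slopes in $[\nu-2a,\nu+2a]$, apply \eqref{key} in both directions. Since $\tilde\Lambda-\Lambda$ is $4a$-Lipschitz, we obtain
\[
\osc_{[s+g,\,t]}(\D\tilde\Lambda-\D\Lambda)\le\osc_{[s,\,t]}(\tilde\Lambda-\Lambda)+8a\,\E(\Theta-g)^+ ,
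\]
where $\osc$ denotes supremum minus infimum.

We use this bound at each of the $n_m$ nodes, with $g=g_m$, starting from the interval $[s_m,s_{m+1}]$. At the exit of stage $K_m$ the oscillation of the difference is at most $2E_{K_m}$. It is halved at each of the $K_m$ stage entrances, because the external inflow rates agree on this interval. Hence at the exit of node $0$ the oscillation on $[s_m+n_mg_m,s_{m+1}]$ is at most
\[
2^{1-K_m}E_{K_m}+8an_m\E(\Theta-g_m)^+\le\frac{24a}m ,
\]
by \eqref{far}. The last interval contains $[t_m-w,t_m+w]$.

Let $b$ and $\tilde b$ be the departure rates of the solutions with $x=0$ and $x=x^*$. Combining the last estimate with Lemma \ref{L4}, we get
\[
\int_{t_m-w}^{t_m+w}\big(\tilde b_0(t)-b_0(t)\big)\,dt\ge\delta-\frac{48a}m .
\]
Therefore $\limsup_{t\to\infty}(\tilde b_0(t)-b_0(t))\ge\delta/(2w)>0$. Theorem \ref{T2} is proved.\qed

\end{document}
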